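\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\amax}{a_{\max}}

\title{First-Order Mismatch Capacity under Rare Outliers, with and without
Channel Knowledge at the Encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
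\begin{document}
\maketitle

\begin{abstract}
Coding over a class of finite-input memoryless channels with a fixed additive
decoder is considered, in the limit where the outputs are almost noiseless
except for rare, large outliers. For decoders whose noiseless costs are
symmetric, the mismatch capacity is determined to first order, both with and
without channel knowledge at the encoder. This knowledge can reduce the loss
by a factor that grows without bound with the alphabet, even over convex
classes of symmetric channels. For $q$-PAM with Euclidean decoding in this
limit, the coefficient of the loss is $\frac12+\dots+\frac1q$, whereas that
of the LM rate is at least $q-1$.
\end{abstract}

\section{Introduction}
A receiver is often built once, around one metric, and is then used over many
channels. The code is easier to change. Alsan \cite{alsan} studies this
division of knowledge for polar codes. There, the successive cancellation
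decoder keeps one metric for a whole class of channels, the information set
is adapted to the channel in use, and the compound capacity of convex and
one-sided classes of symmetric channels is reached. As \cite{alsan} points
out, this asks for less than the universality of Blackwell, Breiman and
Thomasian \cite{bbt}, where the code is fixed too.

Two questions underlie that setting. If the metric is imposed and every code
is allowed, what rate can be attained? And how much of that rate is owed to
the encoder's knowledge of the channel? We study both for the classical
decoder that minimizes a given additive metric over the codebook \cite{cn}.
The following case is close to the motivating example of \cite{alsan}, a
large constellation at high signal to noise ratio with a simplified metric.

\begin{example}\label{ex:pam}
A symbol $X\in\{0,\dots,q-1\}$ is received as
\begin{equation}
Y=X+\sigma N_0+BMN_1,
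\end{equation}
where $N_0$ is standard Gaussian, $B$ is Bernoulli($\epsilon$), and $N_1$ has
a fixed law with $\Expt|N_1|=1$ and finite variance, all independent. The
receiver was designed for Gaussian noise and minimizes the squared Euclidean
distance. The impulses are large ($M\to\infty$) and rare
($\epsilon M\to0$), and the background is weak. An optimal receiver would
lose almost nothing. This one trusts each impulse in proportion to its size,
and only the code can protect it.
\end{example}

The standard achievable rate for a given metric is the LM rate
\cite{ck,hui}; see \cite{survey} for a survey. It can be improved by
superposition coding \cite{sb-ach,smg}. It was long believed to be optimal
for binary inputs, and was used in this way to compare polar and classical
mismatched decoding \cite{at}, but that converse has been refuted
\cite{counter,diagnosis}. Single-letter upper bounds have been obtained from
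auxiliary memoryless channels \cite{kg,genie}; in general they do not meet
the known achievable rates. Two earlier results are closest to our regime.
Lapidoth \cite{lapidoth} showed that, with Gaussian codebooks, the rate of
Euclidean decoding depends on the noise only through its power. Bunte,
Lapidoth and Samorodnitsky \cite{bls} found the noiseless limit of the
capacity for the erasures-only metric.

We determine the first-order term of the capacity for any finite input
alphabet and any class of channels, under two assumptions made precise in
Section \ref{sec:pre}. First, the cost that the decoder assigns to a wrong
symbol in the absence of noise is positive and symmetric. Second, the outputs
are almost noiseless except for outliers, whose mean size is at most
$\delta\to0$ and whose probability is $o(\delta)$. Let $G_W(r)$ be the mean
amount by which the metric can be lowered by moving the transmitted symbol a
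distance at most $r$, measured along cheapest paths. Theorem \ref{thm:main}
shows that the best single code for a class $\cW$ has rate
\begin{equation}\label{eq:intro}
\log q-\frac12\log\frac1\delta\int_1^\infty\sup_{W\in\cW}G_W(r)\,
\frac{dr}{r^2}+o\Bigl(\delta\log\frac1\delta\Bigr).
\end{equation}
When the encoder knows the channel, the supremum moves outside the integral.
Theorem \ref{thm:value} says when this makes a difference and how large the
difference can be. Convexity and symmetry of the class do not remove it. To
our knowledge, \eqref{eq:intro} is new already for a single channel.

The code has one layer of protection for each distance. It is a form of
superposition coding, built with exponential clocks as in
\cite{mpx,la}, and it keeps only the words lying well inside their clusters,
as in \cite{mn}. The converse takes from \cite{genie} the idea of drawing a
competitor that explains an auxiliary output as well as the transmitted word
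does. Our auxiliary output, however, is not produced by a memoryless channel.
It is drawn from a Gibbs distribution around the code, and integrating over
the temperature gives the integral in \eqref{eq:intro}.

Section \ref{sec:pre} sets up the model. Section \ref{sec:res} proves the two
bounds and then states the main theorems and their consequences. Section
\ref{sec:dis} comments on the construction and on what is left open.

\section{Preliminaries}\label{sec:pre}
Logarithms are natural. The input alphabet $\cX$ has $q\ge2$ symbols, and the
output alphabet $\cY$ is any measurable space. Functions of two letters are
extended to words by summing over the coordinates. The Hamming distance is
$d_H$, and $H_k=1+\frac12+\dots+\frac1k$.

The decoder is given by a measurable metric $d:\cX\times\cY\to\mathbb R$.
When $\bx$ is sent and $\bY$ is received, it errs if another codeword $\bx'$
has $d(\bx',\bY)\le d(\bx,\bY)$. For a class $\cW$ of memoryless channels,
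$C(\cW)$ is the supremum of the rates of code sequences whose error
probability tends to zero uniformly over the codewords and over $W\in\cW$.
With channel knowledge at the encoder, the codebook may depend on $W$ while
$d$ stays fixed. The rate guaranteed over the class is then
\begin{equation}
C_{\mathrm{enc}}(\cW)=\inf_{W\in\cW}C(\{W\}).
\end{equation}

Throughout, we fix the \emph{noiseless costs}: a symmetric function $a$ on
$\cX\times\cX$ with $a(x,x)=0$ and $\min_{x\ne k}a(x,k)=1$. Its largest value
is $\amax$. The triangle inequality is not assumed. Let $\bar a(x,k)$ be the
least total cost of a path from $x$ to $k$; this is a metric on $\cX$. Its
distinct positive values are $1=r_1<\dots<r_m$. We put $r_0=0$,
$r_{m+1}=\infty$ and
\begin{equation}\label{eq:Delta}
\Delta_i=\frac12\Bigl(\frac1{r_i}-\frac1{r_{i+1}}\Bigr),
\quad\text{so that}\quad \sum_{i=l}^m\Delta_i=\frac1{2r_l}.
\end{equation}
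In Example \ref{ex:pam}, $a(x,k)=(x-k)^2$ and $\bar a(x,k)=|x-k|$. The
\emph{size} of an output is $s(y)=\max_{x,k}[d(x,y)-d(k,y)]$.

\begin{definition}\label{def:imp}
Let $\delta,\xi\in(0,1)$. An output $y$ is \emph{regular} for $x$ if
\begin{equation}
|d(k,y)-d(x,y)-a(x,k)|\le\xi\,a(x,k)\quad\forall k\in\cX,
\end{equation}
and is an \emph{outlier} for $x$ otherwise. The pair $(\cW,d)$ is
$(\delta,\xi)$-\emph{impulsive} if, for all $W\in\cW$, $x\in\cX$ and
$Y\sim W(\cdot|x)$,
\begin{align}
\Prob[Y\text{ is an outlier for }x]&\le\xi\delta,\\
\Expt\bigl[s(Y)\ind\{Y\text{ is an outlier for }x\}\bigr]&\le\delta,
\end{align}
and if $\sup_{W,x}\Expt[s(Y)^2]$ is finite, however large.
\end{definition}

For $r\ge0$, define
\begin{align}
\gamma_r(x,y)&=\max_{k:\ \bar a(x,k)\le r}\,[d(x,y)-d(k,y)],
\label{eq:gamma}\\
G_W(r)&=\frac1q\sum_{x\in\cX}\int\gamma_r(x,y)\,W(dy|x).
\end{align}
We have $0\le\gamma_r(x,y)\le s(y)$, and $\gamma_r(x,y)=0$ when $y$ is
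regular for $x$. So $G_W$ is a nondecreasing step function with values in
$[0,\delta]$, and it jumps only at $r_1,\dots,r_m$. Let
$G_i=\sup_{W\in\cW}G_W(r_i)$, so that $G_0=0$, and
\begin{equation}\label{eq:rho}
\rho(\cW)=\frac12\int_1^\infty\sup_{W\in\cW}G_W(r)\,\frac{dr}{r^2}
=\sum_{i=1}^m\Delta_iG_i\le\frac\delta2.
\end{equation}
We write $\rho(W)$ for $\rho(\{W\})$, and $L=\log(1/\delta)$.

The symbol minimizing $d(\cdot,Y)$ is wrong with probability at most
$\xi\delta$. By Fano's inequality, the Shannon capacity of every $W\in\cW$ is
therefore $\log q-o(\delta L)$ as $\delta,\xi\to0$. Any loss of order
$\delta L$ is due to the decoder.

Finally, the LM rate of $W$ is
\begin{equation}
C_{\mathrm{LM}}(W)=\max_Q\ \min I(X';Y).
\end{equation}
Here $(X,Y)\sim Q\times W$, and the minimum is over the joint laws of
$(X',Y)$ with $X'\sim Q$ and $\Expt[d(X',Y)]\le\Expt[d(X,Y)]$.

\section{Results}\label{sec:res}
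Let $(\cW,d)$ be $(\delta,\xi)$-impulsive. Fix $\eta\in(0,1/q]$ and put
\begin{equation}\label{eq:P0}
\phi=\frac{\eta}{16(m+1)q},\qquad
P_0(c|x)=\frac{\phi^{\ind\{c\ne x\}}}{1+(q-1)\phi}.
\end{equation}
The phrase ``for small $\delta$ and $\xi$'' refers to thresholds depending
only on $a$ and $\eta$. The blocklength $n$ tends to infinity with everything
else fixed.

We begin with achievability. The next lemma assigns labels to distributions
so that similar distributions never get different labels.

\begin{lemma}\label{lem:clock}
Let $t\ge0$, and let $(E_u)$ be independent unit exponential variables
indexed by a finite set. Say that a positive distribution $P$ on this set
\emph{selects} $u$ if $E_u\le e^{-t}P(u)$ and $E_v>P(v)$ for all $v\ne u$.
\begin{enumerate}
\item $P$ selects at most one element, and it selects $u$ with probability at
least $e^{-t-2}P(u)$.
\item If $P$ selects $u$ and $P'$ selects $u'\ne u$, then
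$\log(P'(u')/P(u'))>t$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A selected $u$ is the only element with $E_u\le P(u)$. The probability of
selecting $u$ is $(1-e^{-e^{-t}P(u)})e^{-(1-P(u))}$, which is at least
$e^{-t}P(u)/(2e)$. In the second statement,
$P(u')<E_{u'}\le e^{-t}P'(u')$.
\end{IEEEproof}

\begin{proposition}\label{prop:ach}
For small $\delta$ and $\xi$,
\begin{equation}
C(\cW)\ge\log q-\rho(\cW)L-2\eta\delta L.
\end{equation}
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: Test channels.} For $c,x,u\in\cX$ and $1\le i\le m$, let
\begin{align}
h_c(x,u)&=\bar a(c,x)+\bar a(x,u)-\bar a(c,u),\\
P_i(u|x,c)&=\phi^{\ind\{u\ne c\}}\,\delta^{\Delta_ih_c(x,u)}/N_i(x,c),
\end{align}
where $N_i(x,c)$ is the normalizing constant. Since $h_c(x,x)=0$, we have
$N_i(x,c)\ge\phi$. Since $h_c(c,u)=0$ and $h_c(x,c)=2\bar a(c,x)$,
\begin{equation}\label{eq:Pi}
P_i(c|c,c)\ge1-q\phi,\qquad
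P_i(c|x,c)\le\delta^{2\Delta_i\bar a(c,x)}/\phi .
\end{equation}

A \emph{label} of a word $\bx$ is a tuple $(\bc,\bu^1,\dots,\bu^m)$ of words
in $\cX^n$. Let $S$ be the set of positions $j$ at which
$x_j,c_j,u^1_j,\dots,u^m_j$ are not all equal. Call $j$ \emph{forbidden} if,
for some $l\ge1$,
\begin{equation}
\bar a(c_j,x_j)=r_l\quad\text{and}\quad u^i_j=c_j\ \text{ for all }i\ge l.
\end{equation}
The label is \emph{good} if no position is forbidden and $|S|\le\eta n/8$.

Suppose that $\bc$ is drawn from $P_0^n(\cdot|\bx)$, and then the $\bu^i$ are
drawn independently from $P_i^n(\cdot|\bx,\bc)$. The positions are
independent. By \eqref{eq:Delta} and \eqref{eq:Pi}, each is forbidden with
probability at most $\delta\phi^{-m}$. Each lies in $S$ with probability at
most $(m+1)q\phi=\eta/16$. Forbidden positions lie in $S$, so the last bound
also holds conditionally on no position being forbidden. By Markov's
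inequality, the label is good with probability at least
\begin{equation}\label{eq:good}
\tfrac12(1-\delta\phi^{-m})^n.
\end{equation}

\emph{Step 2: The code.} Put $\tau_i=(G_i+\eta\delta)n$ for $0\le i\le m$,
and
\begin{equation}
t_0=\tau_m\log(1/\phi),\qquad t_i=\Delta_iL\tau_i\quad(1\le i\le m).
\end{equation}
Take $m+1$ independent families of exponential variables indexed by $\cX^n$,
and use family $i$ in Lemma \ref{lem:clock} with $t=t_i$. A word $\bx$
\emph{receives} the label $(\bc,\bu^1,\dots,\bu^m)$ if $P_0^n(\cdot|\bx)$
selects $\bc$ in family $0$ and $P_i^n(\cdot|\bx,\bc)$ selects $\bu^i$ in
family $i$ for each $i\ge1$. By the lemma, $\bx$ receives a good label with
probability at least \eqref{eq:good} times $\exp(-\sum_{i=0}^m(t_i+2))$.

Start with the words in which each symbol occurs $\lfloor n/q\rfloor$ or
$\lceil n/q\rceil$ times; there are $q^ne^{-o(n)}$ of them. Fix the
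exponential variables so that at least the expected number of these words
receive a good label, and keep those words. Next, keep only the words with
the most frequent joint type of $(\bx,\bc)$. Finally, choose greedily a
subset in which all Hamming distances exceed $\eta\delta n$. The last two
steps divide the size by at most $(n+1)^{q^2}$ and
$(eq/(\eta\delta))^{\eta\delta n}$. Since
$\sum_{i\ge1}t_i=(\rho(\cW)+\eta\delta/2)Ln$ and $\tau_m\le2\delta n$, the
rate is at least
\begin{equation}
\log q-\rho(\cW)L-\tfrac32\eta\delta L-O(\delta)-o(1),
\end{equation}
where $O(\delta)$ has a constant depending only on $a$ and $\eta$. This
exceeds the claimed rate for small $\delta$ and large $n$.

\emph{Step 3: Close codewords make only short moves.} Let $\bx\ne\bx'$ be
codewords, and let $S$ be the set belonging to $\bx$. As
$a(\bx,\bx')\ge d_H(\bx,\bx')>\tau_0$, there is a largest $l\le m$ with
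$a(\bx,\bx')>\tau_l$. We claim that
\begin{equation}\label{eq:short}
\bar a(x_j,x'_j)\le r_l\quad\text{for all }j\notin S.
\end{equation}
This is trivial for $l=m$. Otherwise, $a(\bx,\bx')\le\tau_i$ for all $i>l$.
The logarithm of $P_0^n(\cdot|\bx')/P_0^n(\cdot|\bx)$ is at most
$d_H(\bx,\bx')\log(1/\phi)\le t_0$. By Lemma \ref{lem:clock}, the two words
have the same $\bc$. They also have the same joint type with $\bc$, so the
terms $N_i(x_j,c_j)$ and $\bar a(c_j,x_j)$ cancel in the following ratio. For
every $\bu$ and every $i>l$,
\begin{align}
\log\frac{P_i^n(\bu|\bx',\bc)}{P_i^n(\bu|\bx,\bc)}
&=\Delta_iL\,[\bar a(\bx,\bu)-\bar a(\bx',\bu)]\nonumber\\
&\le\Delta_iL\,a(\bx,\bx')\le t_i.
\end{align}
Hence the two words have the same $\bu^i$ for $i>l$. For $j\notin S$ we thus
have $x_j=c_j=u^i_j$ for all $i>l$, in both labels. If
$\bar a(x_j,x'_j)>r_l$, then $j$ would be forbidden in the label of $\bx'$.
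This proves \eqref{eq:short}.

\emph{Step 4: Decoding.} Let $\bx$ be sent over $W\in\cW$, and let $O$ be the
set of positions where $Y_j$ is an outlier for $x_j$. By Chebyshev's
inequality, the following hold with probability tending to one, uniformly in
$\bx$ and $W$:
\begin{gather}
|O|\le2\xi\delta n,\qquad \sum_{j\in O\cap S}s(Y_j)\le\eta\delta n/4,\\
\sum_j\gamma_{r_i}(x_j,Y_j)\le(G_i+\eta\delta/4)n\quad(0\le i\le m).
\end{gather}
On this event, for any other codeword $\bx'$ and the $l$ of Step 3,
\begin{align}
&d(\bx',\bY)-d(\bx,\bY)\nonumber\\
&\quad\ge(1-\xi)a(\bx,\bx')-\amax|O|\nonumber\\
&\qquad\quad-\sum_j\gamma_{r_l}(x_j,Y_j)-\sum_{j\in O\cap S}s(Y_j)\nonumber\\
&\quad\ge\bigl(\eta/2-2\xi-2\xi\amax\bigr)\delta n.
\end{align}
The last line uses $a(\bx,\bx')>\tau_l$ and $\tau_l\le2\delta n$. It is
positive for small $\xi$.
\end{IEEEproof}

We turn to the converse. Consider codes with at least $e^{nR}$ words whose
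maximal error probability $p_n$ over $\cW$ tends to zero. In view of
\eqref{eq:rho}, only $R\ge\log q-\delta L$ needs attention. By Hoeffding's
inequality, at most $q^{n+1}e^{-2\eta^2n/q^2}$ words contain some symbol
fewer than $(1-\eta)n/q$ times. For small $\delta$ and large $n$ they make up
less than half of the code, and we discard them.

For $\bc\in\cX^n$, let $\nu=P_0^n(\cdot|\bc)$, and let $A$ be the set of
remaining codewords within Hamming distance $\eta n$ of $\bc$. The kernel
$P_0$ is symmetric, and $P_0^n$ changes at most $\eta n$ positions with
probability at least $1/2$. Averaging over a uniform $\bc$, we can therefore
fix $\bc$ so that
\begin{equation}\label{eq:nuA}
\nu(A)\ge\tfrac14e^{nR}q^{-n}.
\end{equation}

For symbols $k\ne c$, let $\pi_c(k)$ be the symbol preceding $k$ on a fixed
cheapest path from $c$. Thus
\begin{equation}\label{eq:parent}
\bar a(c,k)=\bar a(c,\pi_c(k))+a(\pi_c(k),k).
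\end{equation}
Say that $\bx$ \emph{reaches} $\bz$ if, at every position with $x_j\ne z_j$,
we have $z_j\ne c_j$ and $x_j=\pi_{c_j}(z_j)$. Define
\begin{equation}
f(\bz)=\min\{a(\bx,\bz):\ \bx\in A\text{ reaches }\bz\},
\end{equation}
with $\min\emptyset=\infty$, and fix a minimizer $\bx(\bz)$ whenever $f(\bz)$
is finite. On the words with finite $f$, and for $\lambda\ge0$, let
\begin{equation}\label{eq:gibbs}
\mu_\lambda(\bz)=\nu(\bz)\,\delta^{\lambda f(\bz)}/\Phi(\lambda),
\end{equation}
where $\Phi(\lambda)$ is the normalizing constant. Let $F(\lambda)$ be the
mean of $f$ under $\mu_\lambda$. Then $(\log\Phi)'=-LF$, and $F$ is
nonincreasing because $\log\Phi$ is convex. As $\Phi(0)\le1$ and
$\Phi(1)\ge\nu(A)$, \eqref{eq:nuA} gives
\begin{equation}\label{eq:area}
L\int_0^1F(\lambda)\,d\lambda\le n(\log q-R)+\log4.
\end{equation}

It remains to bound $F$ from below at the points $\lambda_i=(1-\eta)/r_i$.
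Fix $i\in\{1,\dots,m\}$, and write $r=r_i$ and $\mu=\mu_{\lambda_i}$. Let
$\bZ\sim\mu$ and $\bX=\bx(\bZ)$. Let $\bz^{j\to k}$ denote $\bz$ with its
$j$th symbol replaced by $k$. Call $j$ \emph{free} in $\bz$ if $z_j=c_j$ and
\begin{equation}\label{eq:free}
f(\bz^{j\to k})\le f(\bz)+\bar a(c_j,k)
\end{equation}
for all $k$ with $\bar a(c_j,k)\le r$. Whenever \eqref{eq:free} holds for one
such $k$, \eqref{eq:gibbs} gives
\begin{equation}\label{eq:ratio}
\mu(\bz^{j\to k})\ge\phi\,\delta^{1-\eta}\mu(\bz).
\end{equation}
The next lemma is the reason why $\bar a$, and not $a$, governs the answer.

\begin{lemma}\label{lem:free}
If $F(\lambda_i)\le\delta n$, then
\begin{equation}
\frac1n\sum_j\Prob[X_j\ne c_j\text{ or $j$ is not free in }\bZ]
\le\eta+\delta+\frac{\delta^\eta}{\phi}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $d_H(\bX,\bc)\le\eta n$ and
$\Expt[d_H(\bX,\bZ)]\le F(\lambda_i)\le\delta n$. This accounts for the
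positions with $X_j\ne c_j$ or $Z_j\ne c_j$.

Suppose that $z_j=c_j$ but $j$ is not free in $\bz$. Among the $k$ violating
\eqref{eq:free}, take one with the least $\bar a(c_j,k)$. Then $k\ne c_j$,
and $k'=\pi_{c_j}(k)$ satisfies \eqref{eq:free}. Put $\bz'=\bz^{j\to k'}$. If
the $j$th symbol of $\bx(\bz')$ were $k'$, that codeword would reach
$\bz^{j\to k}$ at cost $f(\bz')+a(k',k)$. By \eqref{eq:parent}, $k$ would
then satisfy \eqref{eq:free}. So $\bx(\bz')$ and $\bz'$ differ at $j$.

For fixed $j$ the map $\bz\mapsto\bz'$ is injective, since resetting the
$j$th symbol to $c_j$ recovers $\bz$. By \eqref{eq:ratio} for $k'$,
\begin{equation}
\Prob[Z_j=c_j,\ j\text{ is not free}]
\le\frac{\Prob[X_j\ne Z_j]}{\phi\,\delta^{1-\eta}}.
\end{equation}
The sum over $j$ is at most $n\delta^\eta/\phi$.
\end{IEEEproof}

\begin{lemma}\label{lem:F}
For small $\delta$ and $\xi$, and all large $n$,
\begin{equation}
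F(\lambda_i)\ge\bigl(G_i/2-5q\amax\eta\delta\bigr)n.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may assume $F(\lambda_i)\le\delta n$ and $\xi\le\eta$. Choose $W\in\cW$
with $G_W(r)\ge G_i-\eta\delta$. Let $\kappa(x,y)$ be the first maximizer in
\eqref{eq:gamma}, in a fixed order on $\cX$. We construct a codeword that
takes the value $\kappa$ at nearly all outliers and costs about
$2F(\lambda_i)$ elsewhere.

\emph{Step 1: The competitor.} Put $\theta=\eta\delta$. Independently of
$\bZ$, draw i.i.d.\ $K_j\in\cX\cup\{*\}$ with $\Prob[K_j=k]=\theta$ for each
$k\in\cX$. Let $\tilde Z_j=Z_j$ if $K_j=*$, and $\tilde Z_j=K_j$ otherwise.

Given $(\bZ,\bK)$, draw the $Y_j$ independently as follows. Let $O_{x,k}$ be
the set of outliers $y$ for $x$ with $\kappa(x,y)=k$. If $X_j=x$ and
$K_j=k\in\cX$, then with probability $W(O_{x,k}|x)/\theta\le1$ draw $Y_j$
from $W(\cdot|x)$ conditioned on $O_{x,k}$. In all other cases, draw it from
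$W(\cdot|X_j)$ conditioned on being regular. Averaging over $\bK$ shows that,
given $\bZ$, the law of $\bY$ is $W^n(\cdot|\bX)$.

Finally, draw $\bZ'$ from the conditional law of $\bZ$ given $\tilde\bZ$,
using fresh randomness, and put $\bX'=\bx(\bZ')$. The triples
$(\bX',\bZ',\tilde\bZ)$ and $(\bX,\bZ,\tilde\bZ)$ have the same law. Let
\begin{equation}
D=d(\bX,\bY)-d(\bX',\bY).
\end{equation}
If $D>0$ the decoder errs, and always $D\le\sum_js(Y_j)$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ED}
\Expt[D]\le O(n\sqrt{p_n})=o(n).
\end{equation}

Let $O$ be the set of outlier positions. For $j\in O$ we have
$K_j=\kappa(X_j,Y_j)$. Therefore
\begin{align}\label{eq:three}
D\ge{}&\sum_j\gamma_r(X_j,Y_j)-(1+\xi)\,a(\bX,\bX')\nonumber\\
&-\sum_{j\in O}s(Y_j)\ind\{X'_j\ne K_j\}.
\end{align}

\emph{Step 2: The first two terms.} Each symbol occurs at least
$(1-\eta)n/q$ times in $\bX$, so
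\begin{equation}\label{eq:term1}
\Expt\sum_j\gamma_r(X_j,Y_j)\ge(1-\eta)nG_W(r)\ge(G_i-2\eta\delta)n.
\end{equation}
Consider a position with $Z_j=Z'_j$. Each of $X_j$ and $X'_j$ is either $Z_j$
or $\pi_{c_j}(Z_j)$. As $a$ is symmetric, this gives
$a(X_j,X'_j)\le a(X_j,Z_j)+a(X'_j,Z'_j)$ without any triangle inequality.
Also, $\Expt[d_H(\bZ,\bZ')]\le2\Expt[d_H(\bZ,\tilde\bZ)]\le2q\theta n$. Hence
\begin{equation}\label{eq:term2}
\Expt[a(\bX,\bX')]\le2F(\lambda_i)+2q\amax\eta\delta n.
\end{equation}

\emph{Step 3: The third term.} Given $(\bZ,\bK)$, the words $\bY$ and $\bX'$
are independent. The conditional mean of $s(Y_j)\ind\{j\in O\}$ is at most
$\delta/\theta$, and it is zero unless $K_j\in\cX$ and
$\bar a(X_j,K_j)\le r$. So the mean of the last sum in \eqref{eq:three} is at
most
\begin{equation}\label{eq:miss}
\delta\sum_{k\in\cX}\sum_j
\Prob\bigl[X'_j\ne k,\ \bar a(X_j,k)\le r\,\big|\,K_j=k\bigr].
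\end{equation}

Fix $j$ and $k$ with $\bar a(c_j,k)\le r$, and let $j$ be free in $\bz$. The
law of $(\tilde\bZ,\bX')$ given $\{\bZ=\bz,K_j=k\}$ is the same as its law
given $\{\bZ=\bz^{j\to k},K_j=*\}$, and $\tilde Z_j=k$ in both cases. The map
$\bz\mapsto\bz^{j\to k}$ is injective on such $\bz$. Using \eqref{eq:ratio}
and $\Prob[K_j=*]\ge1/2$, we get
\begin{equation}\label{eq:change}
\Prob[X'_j\ne k,\ j\text{ is free in }\bZ\,|\,K_j=k]
\le\frac{2\,\Prob[X'_j\ne\tilde Z_j]}{\phi\,\delta^{1-\eta}}.
\end{equation}
Moreover,
\begin{equation}
\sum_j\Prob[X'_j\ne\tilde Z_j]=\Expt[d_H(\bX,\tilde\bZ)]
\le\delta n+q\theta n\le2\delta n.
\end{equation}
In \eqref{eq:miss}, use \eqref{eq:change} when $X_j=c_j$ and $j$ is free.
Otherwise use Lemma \ref{lem:free}, whose event is independent of $K_j$. This
bounds \eqref{eq:miss} by
\begin{equation}\label{eq:term3}
q\delta n\bigl(\eta+\delta+5\delta^\eta/\phi\bigr)\le2q\eta\delta n
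\end{equation}
for small $\delta$.

Insert \eqref{eq:term1}, \eqref{eq:term2} and \eqref{eq:term3} in
\eqref{eq:three}, and compare with \eqref{eq:ED}. Since $\xi\le\eta$ and
$F(\lambda_i)\le\delta n$,
\begin{equation}
2F(\lambda_i)\ge G_in-(4+2q+4q\amax)\eta\delta n-o(n).
\end{equation}
The constant in parentheses is at most $8q\amax$, and the lemma follows.
\end{IEEEproof}

\begin{proposition}\label{prop:conv}
For small $\delta$ and $\xi$,
\begin{equation}
C(\cW)\le\log q-\rho(\cW)L+6q\amax\eta\delta L.
\end{equation}
\end{proposition}
\begin{IEEEproof}
With $\lambda_{m+1}=0$, we have
$\lambda_i-\lambda_{i+1}=2(1-\eta)\Delta_i$. Since $F$ is nonincreasing,
Lemma \ref{lem:F} gives
\begin{align}
\int_0^1F(\lambda)\,d\lambda
&\ge2(1-\eta)\sum_{i=1}^m\Delta_iF(\lambda_i)\nonumber\\
&\ge\bigl(\rho(\cW)-6q\amax\eta\delta\bigr)n.
\end{align}
Substitute this in \eqref{eq:area} and let $n\to\infty$.
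\end{IEEEproof}

We can now state the two main theorems.

\begin{theorem}\label{thm:main}
Fix symmetric noiseless costs $a$ as in Section \ref{sec:pre}. As
$\delta,\xi\to0$,
\begin{align}
C(\cW)&=\log q-\rho(\cW)L+o(\delta L),\label{eq:main1}\\
C_{\mathrm{enc}}(\cW)&=\log q-\sup_{W\in\cW}\rho(W)\,L+o(\delta L),
\label{eq:main2}
\end{align}
uniformly over all output alphabets and all $(\delta,\xi)$-impulsive pairs
$(\cW,d)$.
\end{theorem}
\begin{IEEEproof}
In Propositions \ref{prop:ach} and \ref{prop:conv}, $\eta$ is arbitrary and
the thresholds depend only on $a$ and $\eta$. This proves \eqref{eq:main1}
with the stated uniformity. Applying it to each $\{W\}$ and taking the
infimum gives \eqref{eq:main2}.
\end{IEEEproof}

\begin{theorem}\label{thm:value}
The two coefficients in Theorem \ref{thm:main} satisfy
\begin{equation}\label{eq:value}
\sup_{W\in\cW}\rho(W)\le\rho(\cW)\le\Gamma\sup_{W\in\cW}\rho(W),
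\end{equation}
where $\Gamma=\sum_{i=1}^m(1-r_i/r_{i+1})\le1+\log r_m$.
\begin{enumerate}
\item The first inequality is an equality if and only if, along one sequence
of channels in $\cW$, $G_W(r_i)\to G_i$ for all $i$ at once.
\item For the Lee distance on $\mathbb Z_q$, $\Gamma=H_{\lfloor q/2\rfloor}$.
For all $\delta,\xi\in(0,1)$ there is then an impulsive pair with
$\rho(\cW)\ge\delta/q$ for which the second inequality is an equality. Its
class is convex, and each of its channels is invariant under cyclic shifts.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first inequality and its equality condition follow from \eqref{eq:rho},
as every $\Delta_i$ is positive. Since $G_W$ is nondecreasing,
\eqref{eq:Delta} gives $\rho(W)\ge G_W(r_i)/(2r_i)$. Hence
$G_i\le2r_i\sup_W\rho(W)$, and the second inequality follows from
$\sum_i2r_i\Delta_i=\Gamma$. The bound on $\Gamma$ uses
$1-t\le\log(1/t)$.

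For the Lee distance, $\bar a=a$, $r_i=i$ and $m=\lfloor q/2\rfloor$, so
$\Gamma=H_m$. Let $\cY$ consist of $\mathbb Z_q$, where $d=a$, and of one
further letter $e_k$ for each $k\in\mathbb Z_q$, with
$d(x,e_k)=\ind\{x\ne k\}/\xi$. For $1\le t\le m$, let $W_t$ map $x$ to
$e_{x+t}$ with probability $\xi\delta t/m$, and to $x$ otherwise. The convex
hull $\cW$ of these channels satisfies Definition \ref{def:imp}, and
\begin{equation}
G_{W_t}(r)=(\delta t/m)\,\ind\{r\ge t\}.
\end{equation}
As $G_W$ is affine in $W$, every $W\in\cW$ has $\rho(W)=\delta/(2m)$. On the
other hand $G_i=\delta i/m$, so $\rho(\cW)=H_m\delta/(2m)$.
\end{IEEEproof}

Thus, to first order, channel knowledge at the encoder is of no use when one
channel is worst at all distances, and in particular when the input is
binary. With four inputs, its absence can already multiply the loss by $3/2$.

Next we compare with random coding. By \eqref{eq:rho},
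$\rho(W)\le G_W(r_m)/2$. The following bound therefore shows that, to first
order, the LM rate loses at least twice as much as the best code.

\begin{proposition}\label{prop:lm}
Under the assumptions of Theorem \ref{thm:main}, for $W\in\cW$,
\begin{equation}
C_{\mathrm{LM}}(W)\le\log q-G_W(r_m)L+o(\delta L).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Fix $\eta$. If some $Q(x)<(1-\eta)/q$, then the entropy of $Q$ is below
$\log q-\delta L$ for small $\delta$, which suffices. Otherwise, let $\hat X$
minimize $d(\cdot,Y)$. Its law is within total variation $\xi\delta$ of $Q$,
and
\begin{equation}
\Expt[d(X,Y)-d(\hat X,Y)]\ge(1-\eta)G_W(r_m).
\end{equation}
Put $\beta=(1-\eta)G_W(r_m)/(1+\xi)-\amax\xi\delta$. We show that the minimum
in the LM rate is at most $\log q-\beta L+O(\delta)$, which is trivial if
$\beta\le0$.

Obtain $X'$ from $\hat X$ by random changes, made only when $Y$ is regular
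for $X$, with probabilities depending only on $X$. Move a total mass of at
most $\xi\delta$ to restore the law $Q$. In addition, move mass $\beta/2$ in
each direction between two symbols with $a=1$. These changes cost at most
$(1+\xi)(\amax\xi\delta+\beta)$, so $X'$ is feasible. Given any output,
$X'\ne\hat X$ has probability $O(\delta)$, while overall it has probability
at least $\beta$. Hence $H(X'|Y)\ge\beta(L-O(1))$, as required. Finally, let
$\eta\to0$.
\end{IEEEproof}

\begin{corollary}\label{cor:pam}
In Example \ref{ex:pam}, fix $q$ and put $\omega=\epsilon M$. If
$M\to\infty$, $\omega\to0$ and $\sigma^2\log(1/\omega)\to0$, then
\begin{align}
C(\{W\})&=\log q-\bigl(H_q-1+o(1)\bigr)\,\omega\log\frac1\omega,\\
C_{\mathrm{LM}}(W)&\le\log q-\bigl(q-1-o(1)\bigr)\,\omega\log\frac1\omega.
\end{align}
\end{corollary}
\begin{IEEEproof}
With $N=y-x$, we have $d(k,y)-d(x,y)=(k-x)^2-2(k-x)N$. So $y$ is an outlier
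exactly when $|N|>\xi/2$, and $s(y)\le q^2+2q|N|$. For each fixed $\xi$, the
Gaussian tail bound and the three assumptions give
\begin{align}
\Prob[|N|>\xi/2]&=o(\omega),\\
\Expt\bigl[|N|\ind\{|N|>\xi/2\}\bigr]&=\omega+o(\omega).
\end{align}
The pair is therefore eventually $(3q\omega,\xi)$-impulsive. For an outlier
and an integer $t$, $\gamma_t(x,y)$ is within $q^2$ of $2|N|\min\{t,b\}$,
where $b$ is the number of symbols beyond $x$ in the direction of $N$. For
uniform $x$ and either direction, $b\ge t$ has probability $(q-t)/q$. So
$G_W$ jumps by $2\omega(q-t)/q+o(\omega)$ at $t=1,\dots,q-1$. This gives
$G_W(q-1)=(q-1)\omega+o(\omega)$ and
\begin{equation}
\rho(W)=\omega\sum_{t=1}^{q-1}\frac{q-t}{qt}+o(\omega)
=(H_q-1)\omega+o(\omega).
\end{equation}
Apply Theorem \ref{thm:main} and Proposition \ref{prop:lm}, and let
$\xi\to0$.
\end{IEEEproof}

\section{Discussions}\label{sec:dis}
The construction shows what an encoder has to know. The code of Proposition
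\ref{prop:ach} depends on the class only through $\delta$ and the $m$ numbers
$G_1,\dots,G_m$. For a single channel, each $G_i$ is the mean of a known
function of one input and one output. It can thus be estimated from pilots
and fed back, much as in the online construction proposed in \cite{alsan}.
Without this information, each layer must be sized for the channel that is
worst at its own distance, and Lemma \ref{lem:F} shows that no code avoids
this. The converse uses only $m$ channels of the class, so by expurgation the
results also hold for the average error probability.

Several questions remain. The formulas are first-order results in the limit
$\delta,\xi\to0$, and they do not determine the coefficient when the outlier
probability is comparable to $\delta$. Asymmetric noiseless costs are not
covered. For them a cycle through three or more symbols may be cheaper than
any exchange of two, and the competitor of Lemma \ref{lem:F} does not exploit
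such cycles. Lastly, our codes come from an existence argument, and the
decoder searches the whole codebook. We do not know whether the layers can be
built from polar codes so as to reach the same rates with efficient encoding.

\end{document}
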